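# On the pseudoconvexity of a ratio of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f=p/q$ be a ratio of relatively prime polynomials with rational coefficients, of fixed degrees $m$ and $k\ge1$, in any number of variables. We determine, for every pair of degrees, the complexity of testing whether $f$ is pseudoconvex on the set where $q$ is positive. The test takes polynomial time when $k$ is odd and $m\le\max\{3,k-1\}$, and when $k=2$ and $m\le2$. In all other cases it is strongly co-NP-hard. The same classification holds for quasiconvexity. The one for convexity differs exactly when $m=k\ge5$ is odd, where convexity is easy and pseudoconvexity is hard. As an application, a sum of a fixed number of ratios of quadratic functions can be tested in polynomial time on the set where the denominators are positive, while the problem is hard for sums of arbitrarily many linear ratios.

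**Key Words:** Generalized convexity, fractional programming, computational complexity.

**AMS subject classifications:** 26B25, 90C26, 90C32, 90C60

## 1 Introduction

The objective of a fractional program is seldom convex. What often makes such a program solvable is pseudoconvexity, under which every stationary point is a global minimum [3]. It is therefore useful to recognize this property from the coefficients of the function.

Cambini, Crouzeix and Martein [6] did so for a quadratic function divided by an affine one, on the half-space where the denominator is positive. Their test needs only the inertia of a matrix and two linear systems. Further classes have been characterized one at a time [7, 8, 9]. For polynomials on $\mathbb R^n$ there is a complete answer: Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] proved that convexity, pseudoconvexity and quasiconvexity are easy to test in degree two and in odd degrees, and hard in even degrees from four on. Later hardness results concern polynomials [1, 5] and signomials [15].

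The purpose of this paper is to find all the degrees for which a ratio admits an efficient test. We take $p/q$ in lowest terms, with $\deg p=m$ and $\deg q=k$, on the whole set $\{q>0\}$. The following cases can be decided in polynomial time.

| Denominator | Pseudoconvexity, quasiconvexity | Convexity |
|---|---|---|
| $k=1,\ 3$ | $m\le3$ | $m\le3$ |
| $k\ge5$ odd | $m<k$ | $m\le k$ |
| $k=2$ | $m\le2$ | $m\le2$ |
| $k\ge4$ even | none | none |

Every other case is co-NP-hard, even if the domain is known to be convex. The class studied in [6] is the entry $(m,k)=(2,1)$. Two features of the table may be unexpected. A cubic over a cubic is easy, but a cubic over a quadratic is hard. Moreover, unlike what happens for polynomials, pseudoconvexity can be harder to recognize than convexity.

On the easy side, we show that generalized convexity forces the ratio to depend on a bounded number of quadratic functions. This extends the parity argument of [2]. We then apply a theorem of Grigoriev and Pasechnik [10], which builds on work of Barvinok [4]. The resulting algorithm is polynomial, but it is not a closed-form criterion like that of [6]. On the hard side, we start from Nesterov's use [12] of the Motzkin–Straus theorem and from a quartic form introduced in [2].

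## 2 The classification theorem

We consider the function

$$f(x)=\frac{p(x)}{q(x)}\qquad\text{on}\qquad X=\{x\in\mathbb R^n: q(x)>0\},\tag{2.1}$$

where $p,q$ are nonzero, relatively prime polynomials with rational coefficients, $\deg p=m$ and $\deg q=k\ge1$. The degrees are fixed. The input consists of $n$ and the coefficients, and time is counted in bit operations. We write $p_j,q_j$ for the homogeneous parts of degree $j$, $\partial_v$ for the derivative along $v$, and $|\cdot|$ for the Euclidean norm.

When we say that $f$ has one of the properties below, it is understood that $X$ is nonempty and convex. On such a set, $f$ is pseudoconvex, quasiconvex or convex if and only if, respectively, for all $x,x'\in X$ ([3]):

$$f(x')<f(x)\ \Rightarrow\ \nabla f(x)^T(x'-x)<0,\tag{2.2}$$

$$f(x')\le f(x)\ \Rightarrow\ \nabla f(x)^T(x'-x)\le0,\tag{2.3}$$

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x).\tag{2.4}$$

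Convexity implies pseudoconvexity, which implies quasiconvexity. The last property is equivalent to the convexity of all the open sets $C_\gamma=\{x\in X:f(x)<\gamma\}$. Finally, $f$ is pseudolinear if $f$ and $-f$ are both pseudoconvex.

We begin with the tools for the polynomial cases. The following result is proved in [10].

*Let $Q:\mathbb R^N\to\mathbb R^j$ have components of degree at most two and let $P$ be a polynomial of degree $d$ in $j$ variables, all with integer coefficients of bit length at most $\tau$. Whether $P(Q(x))=0$ has a real solution can be decided with $(dN)^{O(j)}$ arithmetic operations on integers of bit length $\tau(dN)^{O(j)}$.*

**Proposition 2.1** *Let $Q=(Q_1,\dots,Q_r)$ be polynomials of degree at most two on $\mathbb R^n$ and let $P,P_0,\dots,P_r$ be polynomials in $r$ variables, all with rational coefficients. Let $L$ bound $n$, the degrees and the length of the data. Then each of the four properties above can be decided in time $L^{O(r)}$ for the function*

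$$f=P(Q)/P_0(Q)\qquad\text{on}\qquad X=\{x:P_j(Q(x))>0,\ j=0,\dots,r\}.$$

**Proof** Set $G_i=\nabla Q_i(x)^T(x'-x)$. The $3r$ functions $Q_i(x)$, $Q_i(x')$, $G_i$ have degree at most two in $(x,x')$, and

$$Q_i(x+t(x'-x))=Q_i(x)+tG_i+t^2\,[Q_i(x')-Q_i(x)-G_i],$$

$$\nabla f(x)^T(x'-x)=\sum_i \partial_i(P/P_0)(Q(x))\,G_i .$$

Consider the following statements:

- $x\in X$;
- $x,x'\in X$, $0<t<1$ and $P_j(Q(x+t(x'-x)))\le0$, for a given $j$;
- $x,x'\in X$ and a given one of (2.2), (2.3), (2.4) fails.

After clearing positive denominators, each is a system of $O(r)$ polynomial inequalities of degree $O(L)$ in $t$ and the $3r$ functions. Replace $E\ge0$ by $E-w^2=0$ and $E>0$ by $Ew^2-1=0$, with a new variable $w$ each time, and add the squares of the equations. This gives one equation in $O(r)$ functions of degree at most two, to which the quoted result applies. The first two statements decide whether $X$ is nonempty and convex. The third, applied to $f$ or $-f$, decides the required property. □

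To use this proposition we must show that (2.1) depends on few quadratic functions. Set

$$W=\{v:\partial_vp\equiv\partial_vq\equiv0\},\qquad \operatorname{rank}f=n-\dim W.$$

The space $W$ is defined by rational linear equations, so linear algebra expresses $p$ and $q$ as polynomials in $\operatorname{rank}f$ rational linear forms. Moreover,

$$\partial_vf=0\ \text{ on a nonempty open set}\ \Rightarrow\ v\in W.\tag{2.5}$$

Indeed, in that case $q\,\partial_vp\equiv p\,\partial_vq$. Since $p$ and $q$ are relatively prime, $q$ divides $\partial_vq$. Hence $\partial_vq\equiv0$, and then $\partial_vp\equiv0$.

We also recall a fact from [14, Section 8]. For a nonempty open convex set $C$, the vectors $v$ such that $C+tv\subset C$ for all $t\ge0$ form a closed convex cone $\operatorname{rec}C$. A vector belongs to this cone as soon as the closure of $C$ contains one half-line in its direction.

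**Lemma 2.1** *Let $F\ne0$ be a form of odd degree on a Euclidean space. A closed convex cone $\Gamma$ containing $\{F>0\}$ contains a closed half-space.*

**Proof** If $\Gamma$ is not the whole space, then $\Gamma\subset\{a^Tv\ge0\}$ for some $a\ne0$. Let $a^Tv>0$ and $F(v)\ne0$. Since $-v\notin\Gamma$, we have $F(v)>0$, so $v\in\Gamma$. Such vectors are dense in the half-space. □

**Proposition 2.2** *Let $k$ be odd and let the function (2.1) be quasiconvex. Then $X$ is an open half-space, and:*

*i) if $m<k$, then $\operatorname{rank}f\le1$;*

*ii) if $m=k$ and $f$ is convex, then $\operatorname{rank}f\le1$;*

*iii) if $m\le3$ and $k\le3$, then each of $p_3,q_3$ is divisible by a nonzero real linear form.*

**Proof** The cone $\operatorname{rec}X$ contains $\{q_k>0\}$, hence a half-space. Since $q$ takes negative values, $X=\{s>0\}$ for a real affine function $s(x)=a^Tx+a_0$ with $a\ne0$. The polynomial $q$ vanishes on $H=\{s=0\}$, so $s$ divides $q$. Therefore $p$ does not vanish identically on $H$.

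Set $V=a^\perp$, and call $v$ *regular* if $a^Tv>0$ and $q_k(v)\ne0$. The closure of the set of regular vectors contains $V$.

i) We distinguish two cases.

1. *$f$ is positive somewhere.* For $x\in X$ and $v$ regular, $f(x+tv)\to0$ as $t\to+\infty$. Hence, for every $\gamma>0$, $\operatorname{rec}C_\gamma$ contains the regular vectors, and so it contains $V$. It follows that $\max\{f,0\}$ is constant along $V$. By (2.5), $V\subset W$.

2. *$f\le0$ on $X$.* Then $p\le0$ on $H$, and $p<0$ on a dense subset of $H$. At the points of this subset $f$ tends to $-\infty$. Hence the closure of every $C_\gamma$ contains $H$, and $V\subset\operatorname{rec}C_\gamma$ for all $\gamma$. Thus $f$ is constant along $V$, and again $V\subset W$.

ii) On a half-line of $X$ with regular direction, $f$ is convex and has a finite limit, so it is nonincreasing. Hence $V\subset\operatorname{rec}C_\gamma$ whenever $C_\gamma\neq\emptyset$, and $V\subset W$.

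iii) Since $s$ divides $q$, the form $a^Tx$ divides $q_3$. It also divides $p_3$ if $p_3$ vanishes on $V$. Suppose that $p_3$ does not vanish on $V$, and take $v\in V$ with $p_3(v)<0$. For $x\in X$, the polynomial $t\mapsto q(x+tv)$ is positive and has degree at most two. Hence $f(x+tv)\to-\infty$ as $t\to+\infty$.

The closed convex cone $V\cap\bigcap_\gamma\operatorname{rec}C_\gamma$ therefore contains $\{v\in V:p_3(v)<0\}$. By Lemma 2.1 it contains a hyperplane of $V$, along which $f$ is constant. Thus $\operatorname{rank}f\le2$, and $p_3$ is a real cubic form in at most two linear forms. Such a form has a real linear factor. □

The linear factor in iii) need not be rational. The next lemma avoids computing it.

**Lemma 2.2** *Given a rational cubic form $F$, one can in polynomial time either write it as a polynomial in at most three rational forms of degree at most two, or conclude that it has no real linear factor.*

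**Proof** Assume $F\ne0$. Compute $\{v:\partial_vF\equiv0\}$. If its codimension is at most three, we are done.

Otherwise we look for a rational linear factor $\ell$. Choose an integer vector $e$ with $F(e)\ne0$. It suffices to try the values $0,1,2,3$ for the variables of one monomial, the other variables being zero. Complete $e$ to a basis $e,e_2,\dots,e_n$ by coordinate vectors and normalize $\ell(e)=1$. Then $\ell(e_i)$ is a rational root of the cubic $t\mapsto F(e_i-te)$.

The restriction of $F$ to the span of $e,e_2,\dots,e_i$ has at most three normalized rational linear factors. Each has at most three possible extensions to the next subspace, and these can be tested by division. This finds $\ell$ in polynomial time if it exists, and then $F=\ell\cdot(F/\ell)$ is the required expression.

If $\ell$ does not exist, $F$ is irreducible over $\mathbb Q$, so its irreducible complex factors are conjugate. If one of them were linear, $F$ would be a product of three complex linear forms. The rational linear system $\partial_vF\equiv0$ would then have rank at most three, which has been excluded. □

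For pseudolinearity no restriction on the degrees is needed.

**Proposition 2.3** *If the function (2.1) is pseudolinear, then $\operatorname{rank}f\le2$.*

**Proof** We may assume $n\ge3$. The function is not constant, so its gradient does not vanish on $X$. By (2.2), applied to $f$ and $-f$, the polynomial $p-f(x)q$ vanishes on the part in $X$ of the hyperplane through $x$ orthogonal to $\nabla f(x)$. It therefore vanishes on the whole hyperplane.

Take infinitely many such hyperplanes $H_0,H_1,\dots$, corresponding to distinct values of $f$. Each $H_0\cap H_i$, $i\ge1$, lies in $\{p=q=0\}$. This algebraic set has complex dimension at most $n-2$, so it contains only finitely many affine subspaces of dimension $n-2$. Hence infinitely many $H_i$ are parallel to $H_0$, or infinitely many meet $H_0$ in the same subspace.

In both cases, some linear subspace of dimension $n-2$ is parallel to infinitely many $H_i$. For $v$ in this subspace, $q\,\partial_vp-p\,\partial_vq$ vanishes on infinitely many hyperplanes, and so identically. By (2.5), $v\in W$. □

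We now turn to the hard cases. The next lemma is a version of the construction in [2].

**Lemma 2.3** *Let $b(\xi,y)$ be a form which is quadratic in $\xi$ and quadratic in $y$. Let $\beta$ be the least positive integer not smaller than the sum of the absolute values of its coefficients, and set*

$$g(\xi,y)=b(\xi,y)+2\beta\,(|\xi|^4+|y|^4).\tag{2.6}$$

*Then $\beta(|\xi|^4+|y|^4)\le g\le3\beta(|\xi|^4+|y|^4)$, and the second derivative of $g$ in the direction $(\eta,v)$ satisfies*

$$g''\ge2b(\eta,y)+2b(\xi,v)+4\beta\,(|\xi|^2|\eta|^2+|y|^2|v|^2).\tag{2.7}$$

*If $b\ge0$ everywhere, $g$ is convex. Otherwise $g$ is not quasiconvex.*

**Proof** Write $b(\xi,y)=B(\xi,\xi;y,y)$, with $B$ multilinear and symmetric in each pair. Then $|B(\xi,\eta;y,v)|\le\beta|\xi||\eta||y||v|$, which gives the bounds on $g$. Furthermore,

$$b''=2b(\eta,y)+2b(\xi,v)+8B(\xi,\eta;y,v),$$

$$(|\xi|^4+|y|^4)''\ge4\,(|\xi|^2|\eta|^2+|y|^2|v|^2).$$

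Since $8|B(\xi,\eta;y,v)|\le4\beta(|\xi|^2|\eta|^2+|y|^2|v|^2)$, we obtain (2.7), and with it convexity when $b\ge0$. If $b(\xi,y)<0$, then $t\mapsto g(\xi,ty)$ has a strict local maximum at $0$. □

Let $A_1,\dots,A_N$ be rational symmetric matrices of the same order. Set $A(u)=\sum u_iA_i$ and

$$\rho=\max_{|u|=|y|=1}y^TA(u)y=\max_{|y|=1}\Big(\sum_i(y^TA_iy)^2\Big)^{1/2}.$$

As in [12], deciding whether $\rho\le1$ is hard. Take a graph with at least one edge and clique number $\omega$, and an integer $c$ between $2$ and the number of vertices. By the Motzkin–Straus theorem [11], the maximum over $|y|=1$ of $\sum y_i^2y_j^2$, summed over the edges, is $\frac12(1-1/\omega)$. For each edge $ij$, take $2c(c-1)$ copies of the matrix of the form $y_iy_j/(c-1)$. Then $\rho^2=(1-1/\omega)/(1-1/c)$, so that

$$\omega\le c\ \Rightarrow\ \rho\le1,\qquad\qquad \omega>c\ \Rightarrow\ \rho\ge1+\frac1{3c^2}.\tag{2.8}$$

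For arbitrary $A_1,\dots,A_N$, we apply Lemma 2.3 with $\xi=(u_0,u)$ and

$$b(\xi,y)=|\xi|^2|y|^2-2u_0\,y^TA(u)y.$$

We write $z=(u,y)$ and $g=g(u_0,z)$, and set

$$h(z)=g(1,z),\qquad K=\{z:|u|\le\beta,\ |y|\le\beta\}.$$

**Lemma 2.4** *i) We have $h\ge1$ everywhere and $h\le15\beta^5$ on $K$. The Hessian of $h$ is positive semidefinite outside $K$.*

*ii) If $\rho\le1$, then $h$ and $\sqrt h$ are convex, and $h''\ge|\eta|^2$ in every direction $(\eta,v)$.*

*iii) If $\rho>1$ and the unit vectors $\bar u,\bar y$ attain $\rho$, then*

$$h(\bar u,t\bar y)=h(\bar u,0)-2(\rho-1)t^2+2\beta t^4\tag{2.9}$$

*has a strict local maximum at $t=0$.*

**Proof** i) The bounds follow from Lemma 2.3. In a direction which keeps $u_0=1$, the first term on the right of (2.7) is $2|\eta|^2|y|^2\ge0$. Also $b((1,u),v)\ge(|u|^2-\beta|u|)|v|^2$. Hence

$$h''\ge\big(2|u|^2-2\beta|u|+4\beta|y|^2\big)|v|^2,$$

which is nonnegative if $|u|\ge\beta$ or $|y|\ge\beta$.

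ii) We have $b\ge(|\xi|^2-2|u_0||u|)|y|^2\ge0$. Thus $g$ is convex, and (2.7) gives $h''\ge|\eta|^2$. The function $g^{1/4}$ is the gauge of the convex set $\{g\le1\}$, so it is convex, and so is its square.

iii) This follows by substitution. □

**Proposition 2.4** *Let $(m,k)$ fall under one of the five cases listed in the proof. From $A_1,\dots,A_N$ one can construct in polynomial time a function (2.1) of degrees exactly $m$ and $k$, with $X$ nonempty and convex, such that:*

*i) if $\rho>1$, then $f$ is not quasiconvex;*

*ii) if $\rho\le1$, then $f$ is pseudoconvex, and it is convex except possibly in case 3.*

**Proof** In cases 1–4, $s$ is a new variable. In cases 1–3 we take $q=s^k$, so that $X=\{s>0\}$. There $p$ does not vanish at the origin, so it is prime to $q$. On the hyperplane $s=1$ the function differs from $h$ by a constant, and i) follows from (2.9). Only ii) remains to be checked in these three cases.

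**1. $k=1$, $m\ge4$.** Take $p=h(z)+s^m$. Then $f=(\sqrt h)^2/s+s^{m-1}$. The function $a^2/s$ is jointly convex for $s>0$ and nondecreasing in $a\ge0$. By Lemma 2.4 ii), $f$ is convex when $\rho\le1$.

**2. $k\ge3$ odd, $m>k$.** Take $p=1+s^m+s^{k-3}g(s,z)$. Its degree is $m$, since the coefficient of $s^m$ is positive. We have

$$f=s^{-k}+s^{m-k}+s\,h(z/s).$$

The last term is the perspective of $h$, so $f$ is convex when $\rho\le1$.

**3. $k\ge5$ odd, $m=k$.** Take $p=1+s^{k-4}g(s,z)$. Then $f=F\circ T$, where

$$F(t,w)=t^k+h(w),\qquad T(s,z)=(1/s,\ z/s).$$

When $\rho\le1$, $F$ is convex for $t>0$. The Charnes–Cooper map $T$ satisfies

$$DT(x)(x'-x)=\frac{s'}{s}\,\big(T(x')-T(x)\big)$$

for $x=(s,z)$ and $x'=(s',z')$ in $X$. Hence (2.2) passes from $F$ to $f$.

**4. $k=2$, $m\ge3$.** Take

$$q=3-|u|^2-|y|^2-s^2,\qquad \hat p=2-y^TA(u)y,\qquad p=\hat p+(s+2)^{m-2}q.$$

The set $X$ is an open ball, and $p$ has degree $m$. A common factor of $p$ and $q$ divides $\hat p$, so it does not involve $s$. It then divides the coefficient of $s^2$ in $q$, and is constant.

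We have $f=\hat p/q+(s+2)^{m-2}$, and the second term is convex and bounded on $X$. Parametrize a chord of the ball by $t\in(-1,1)$. On it $q=\kappa(1-t^2)$ with $\kappa>0$. Since $\hat p$ has degree at most three,

$$\frac{\hat p}{q}=\text{an affine function of }t+\frac{\hat p(1)}{2\kappa(1-t)}+\frac{\hat p(-1)}{2\kappa(1+t)}.\tag{2.10}$$

If $\rho\le1$, then on the boundary sphere $y^TA(u)y\le|u|(3-|u|^2)\le2$. Hence $\hat p(\pm1)\ge0$, and $f$ is convex on every chord.

If $\rho>1$, then $\hat p<0$ at the point $(u,y,s)=(\bar u,\sqrt2\,\bar y,0)$ of the sphere, and at nearby points. On a chord joining two such points, $f$ tends to $-\infty$ at both ends. Thus $f$ is not quasiconvex.

**5. $k\ge4$ even, $m\ge0$.** Take

$$\phi=h+u_1^k,\qquad R=15\beta^5+\beta^k+m+2,\qquad q=R-\phi,\qquad p=(u_1+2R)^m .$$

By Lemma 2.4 i), $\max\{\phi,R-1\}$ is constant near $K$ and convex near every point outside $K$. It is therefore convex on the whole space. Consequently $X=\{\phi<R\}$ is convex and contains $K$, whatever the value of $\rho$. The degrees of $p$ and $q$ are $m$ and $k$. They are relatively prime because $q<0$ on the hyperplane $u_1=-2R$.

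On $X$ we have $0<q<R$ and $u_1+2R>R$. If $\rho\le1$, then in the direction $(\eta,v)$

$$(\log f)''\ \ge\ -\frac{m\,\eta_1^2}{(u_1+2R)^2}+\frac{\phi''}{q}\ \ge\ \eta_1^2\Big(\frac1R-\frac m{R^2}\Big)\ \ge\ 0 .$$

Hence $f$ is convex. If $\rho>1$, then $t\mapsto f(\bar u,t\bar y)$ has a strict local maximum at $0$, by (2.9). □

We can now state the main result.

**Theorem 2.1** *Fix $m\ge0$ and $k\ge1$, and consider the functions (2.1).*

*i) Pseudoconvexity and quasiconvexity can be decided in polynomial time if $k$ is odd and $m\le\max\{3,k-1\}$, or if $k=2$ and $m\le2$. Otherwise both problems are strongly co-NP-hard.*

*ii) Convexity can be decided in polynomial time if $k$ is odd and $m\le\max\{3,k\}$, or if $k=2$ and $m\le2$. Otherwise the problem is strongly co-NP-hard.*

*iii) Pseudolinearity can be decided in polynomial time for all $m$ and $k$.*

*The algorithms need no prior information on $X$. The hardness statements hold even when $X$ is known to be nonempty and convex.*

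**Proof** **Polynomial cases:** Compute $\operatorname{rank}f$. If it is at most two, Proposition 2.1 decides all the properties. Assume that it is larger. Then $f$ is not pseudolinear by Proposition 2.3, which proves iii).

If $k$ is odd and $m<k$, then $f$ is not quasiconvex, by Proposition 2.2 i). If $k$ is odd and $m=k$, then $f$ is not convex, by Proposition 2.2 ii). If $k=2$ and $m\le2$, Proposition 2.1 applies with $Q=(p,q)$.

In the remaining cases $k\in\{1,3\}$ and $m\le3$. Apply Lemma 2.2 to $p_3$ and $q_3$. If it finds that one of them has no real linear factor, $f$ is not quasiconvex, by Proposition 2.2 iii). Otherwise, adjoining $p-p_3$ and $q-q_3$, we express $p$ and $q$ through at most eight polynomials of degree at most two. Proposition 2.1 then applies.

**Hard cases:** The five cases of Proposition 2.4 cover all the other pairs in i). Cases 1, 2, 4 and 5 cover all the other pairs in ii). By (2.8), the function constructed from a graph has the property in question if and only if $\omega\le c$, and deciding this is co-NP-complete. For fixed $m$ and $k$, the numerators and denominators of all the coefficients are bounded by a polynomial in the size of the graph. □

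**Remark 2.1** The hard problems are in fact complete for the universal theory of the reals. They belong to this class by (2.2)–(2.4). Conversely, convexity of a quartic polynomial is complete for it [5], and reduces, by homogenizing the Hessian form, to the nonnegativity of a quartic form $G(y)$.

Write $G=\sum c_j\mu_j\mu_j'\ne0$, with quadratic monomials $\mu_j,\mu'_j$, and set $\sigma=\sum|c_j|$. The identity $\pm2\mu\mu'=(\mu\pm\mu')^2-\mu^2-\mu'^2$ expresses $|y|^4-G/\sigma$ as a nonnegative rational combination of squares. A positive weight $a/d=ad/d^2$ is a sum of $O(\log 2ad)$ rational squares, by expanding $ad$ in base four. We thus obtain rational matrices with $|y|^4-G/\sigma=\sum(y^TA_iy)^2$. Then $G\ge0$ if and only if $\rho\le1$, and Proposition 2.4 applies.

**Remark 2.2** The requirement that the ratio be in lowest terms cannot be dropped. The unreduced ratio $-s/(s\,h(z))$ has degrees $(1,5)$, and it is pseudoconvex on $\{s>0\}$ if and only if $\rho\le1$.

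## 3 An algorithm for the polynomial cases

When $(m,k)$ is one of the polynomial cases of Theorem 2.1 i), the proof gives the following test.

- STEP 1: Compute $\operatorname{rank}f$. If it is at most two, express $p$ and $q$ through two linear forms and go to STEP 4.

- STEP 2: If $k$ is odd and $m<k$, STOP: $f$ is not pseudoconvex. If $k=2$, set $Q=(p,q)$ and go to STEP 4.

- STEP 3: Apply Lemma 2.2 to $p_3$ and $q_3$. If it excludes a real linear factor for one of them, STOP: $f$ is not pseudoconvex. Otherwise express $p$ and $q$ through at most eight polynomials of degree at most two.

- STEP 4: Decide the systems of Proposition 2.1. The function is pseudoconvex if and only if $X$ is nonempty and convex and no pair of points violates (2.2).

The first three steps use only linear algebra and rational roots of cubic equations. The last one is expensive, and we make no claim that it is practical in general. Two examples illustrate the test.

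**Example 3.1** Let $p=x_1^3+x_2^3+x_3^3+x_4^3+\alpha$ on $\mathbb R^4$, and let $q$ be any polynomial of degree one or three which is prime to $p$.

STEPS 1 and 2: The rank is four and $m\ge k$, so we continue.

STEP 3: The gradient of $p_3$ has no complex zero other than the origin. Hence $p_3$ needs four linear forms and has no linear factor. The function is not pseudoconvex for any $\alpha$.

With the quadratic denominator $q=1-|x|^2$ the outcome is different. By (2.10), $p/q$ is convex on the unit ball for $\alpha\ge1$, and it is not quasiconvex for $\alpha<1$.

**Example 3.2** For $s\in\mathbb R$ and $z\in\mathbb R^{n-1}$, $n\ge3$, let

$$f(s,z)=\frac{(1+s)|z|^2+\alpha s^2-1}{s}.$$

STEPS 1–3: The rank is $n$ and $p_3=s|z|^2$. Both $p$ and $q$ are polynomials in $s$ and $|z|^2$.

STEP 4: Here the decision can be made by hand. With $\tau=1-\alpha-\gamma$, the set $C_\gamma$ is given by $s>0$ and

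$$|z|^2<\varphi(s)=1-\tau-\alpha s+\frac{\tau}{1+s}.$$

It is convex if and only if $\{s>0:\varphi(s)>0\}$ is an interval on which $2\varphi\varphi''\le\varphi'^2$. At $s=0$ this inequality reads $4\tau\le(\alpha+\tau)^2$, and the choice $\tau=2-\alpha$ forces $\alpha\ge1$.

Conversely, let $\alpha\ge1$. If $\tau\le0$, then $\varphi$ is concave. If $\tau>0$, then $\varphi$ decreases from $1$ and

$$2\varphi\varphi''\le\frac{4\tau}{(1+s)^2}\le\Big(1+\frac{\tau}{(1+s)^2}\Big)^2\le\varphi'^2.$$

So $f$ is quasiconvex. Its gradient does not vanish, and therefore it is pseudoconvex [3]. Thus $f$ is pseudoconvex exactly for $\alpha\ge1$, although neither $f$ nor its numerator is convex.

We close this section by showing that the exponent in Proposition 2.1 has the right order. Pătraşcu and Williams [13] proved the following under the Exponential Time Hypothesis. Given $j$ lists of $N$ integers of $O(j\log N)$ bits, one cannot decide in time $N^{o(j)}$ whether a given integer $T$ is the sum of one entry from each list.

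**Proposition 3.1** *Under the Exponential Time Hypothesis, convexity, pseudoconvexity and quasiconvexity of the functions of Proposition 2.1 cannot be decided in time $L^{o(r)}$, even for quartic forms on the whole space.*

**Proof** Let $D_i$ be the diagonal matrix formed by the $i$-th list, let $\mathbf 1$ be the vector of ones, and set $\varepsilon=1/(4jN)$. For $\xi=(u_0,\dots,u_j)$ and $y=(y_0,y^1,\dots,y^j)$, with $y_0\in\mathbb R$ and $y^i\in\mathbb R^N$, define

$$b=\sum_{i=1}^j|(u_iI-u_0D_i)y^i|^2+u_0^2\sum_{i=1}^j(\mathbf 1^Ty^i-y_0)^2+y_0^2\Big(\sum_{i=1}^ju_i-Tu_0\Big)^2-\varepsilon^2u_0^2y_0^2 .$$

Suppose that suitable entries exist. Taking $u_0=y_0=1$, the entries as $u_i$, and the corresponding coordinate vectors as $y^i$, we get $b<0$.

Conversely, suppose $b<0$ at some point. Then $u_0y_0\ne0$, and we may scale to $u_0=y_0=1$. Each $y^i$ has a coordinate larger than $1/(2N)$, so $u_i$ is within $2N\varepsilon$ of an entry of the $i$-th list. The sum of these entries is within $2jN\varepsilon+\varepsilon<1$ of $T$, and hence equals $T$.

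The form (2.6) is a polynomial of degree at most four in $3j+3$ functions of degree at most two. They are $u_i$, $|y^i|^2$, $(y^i)^TD_iy^i$, $u_0$, $y_0$ and the coefficient of $u_0^2$ in $b$. Lemma 2.3 completes the reduction. □

## 4 An application to sums of ratios

The pseudoconvexity of a linear function plus a linear ratio is characterized in [6], and that of a sum of two linear ratios in [8]. We consider more generally

$$f(x)=\sum_{i=1}^r\frac{n_i(x)}{d_i(x)}\qquad\text{on}\qquad X=\{x:d_i(x)>0,\ i=1,\dots,r\},\tag{4.1}$$

where $n_i,d_i$ have rational coefficients and degree at most two. To prove hardness we approximate the polynomial $h$ of Section 2 by such sums. A similar transfer by approximation is used for signomials in [15].

**Lemma 4.1** *For an integer $M\ge16$, let*

$$\theta(\tau)=4M^4+\frac{2M^5}{3}\Big(\frac1{M-\tau}+\frac1{M+\tau}\Big)-\frac{16M^5}{3}\Big(\frac1{2M-\tau}+\frac1{2M+\tau}\Big).$$

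*Then $|\theta''(\tau)-12\tau^2|\le10^6/M^2$ for $|\tau|\le8$.*

**Proof** Expanding the geometric series gives $\theta(\tau)=\tau^4\sum_{i\ge0}a_i(\tau/M)^{2i}$, with $a_i=\frac43(1-4^{-i-1})$. Since $a_0=1$ and $|\tau|/M\le\frac12$, the error is at most

$$\frac43\cdot\frac{8^4}{M^2}\sum_{i\ge1}(2i+4)(2i+3)\,4^{1-i}.$$

The last sum is smaller than $60$. □

**Theorem 4.1** *i) For fixed $r$, the convexity, pseudoconvexity and quasiconvexity of (4.1) can be decided in polynomial time.*

*ii) If $r$ is part of the input, the three problems are strongly co-NP-hard, even when the $n_i$ are constants, the $d_i$ are affine and $X$ is an open cube.*

**Proof** i) Apply Proposition 2.1 to the $2r$ functions $n_i,d_i$, with common denominator $d_1\cdots d_r$.

ii) Take the matrices of (2.8) and the corresponding polynomial $h(z)$, and set $\delta=1/c^2$. Let $X$ be the cube defined by $|z_i|<2$ for all $i$. Every monomial of $h$ is a product of four factors taken among $1$ and the $z_i$. The identity

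$$384\,t_1t_2t_3t_4=\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\,(\sigma_1t_1+\dots+\sigma_4t_4)^4$$

gives $h=\sum_jc_j\ell_j^4$, where the $\ell_j$ are affine, $|\nabla\ell_j|\le4$, and $|\ell_j|\le8$ on $X$. Since $h$ is even in $y$, we may average this expression with its image under $y\mapsto-y$. The list of terms is then invariant under this map.

Let $M\ge16$ be the least integer with $16\cdot10^6\sum|c_j|\le\delta M^2/2$, and define

$$f=\sum_jc_j\,\theta(\ell_j)+\delta\psi,\qquad \psi(z)=\sum_i\Big(\frac1{2-z_i}+\frac1{2+z_i}\Big).$$

Up to an additive constant, $f$ is a sum of ratios with constant numerators and affine denominators. These denominators are all positive exactly on $X$. The number of terms and the magnitudes of all the integers involved are polynomial in the size of the graph.

By Lemma 4.1, the second derivative of $\sum c_j\theta(\ell_j)-h$ in a unit direction has absolute value at most $\delta/2$ on $X$. The second derivative of $\psi$ in a unit direction is at least $1/2$.

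- If $\omega\le c$, then $h$ is convex, and the two estimates show that $f$ is convex.

- If $\omega>c$, consider the even function $t\mapsto f(\bar u,t\bar y)$. Along this line, the second derivative of $\psi$ at $t=0$ equals $1/2$. By (2.8) and (2.9), that of $f$ is at most $-4(\rho-1)+\delta\le-\delta/3$. Hence $t=0$ is a strict local maximum, and $f$ is not quasiconvex. □

**Remark 4.1** Polynomial tests such as those of [6, 8] therefore exist for every fixed number of ratios. Unless P = NP, no single polynomial test covers all sums of linear ratios.

## References

[1] A. A. Ahmadi and G. Hall, On the complexity of detecting convexity over a box, Mathematical Programming, Vol. 182, pp. 429–443, 2020.

[2] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Mathematical Programming, Vol. 137, pp. 453–476, 2013.

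[3] M. Avriel, W. E. Diewert, S. Schaible and I. Zang, Generalized Concavity, Plenum Press, 1988.

[4] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete and Computational Geometry, Vol. 10, pp. 1–13, 1993.

[5] M. Bläser, S. Dutta and G. Jindal, Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz, arXiv:2510.19704, 2025.

[6] A. Cambini, J.-P. Crouzeix and L. Martein, On the pseudoconvexity of a quadratic fractional function, Report n. 189, Department of Statistics and Applied Mathematics, University of Pisa, 2000; Optimization, Vol. 51, pp. 677–687, 2002.

[7] A. Cambini and L. Martein, Generalized Convexity and Optimization, Springer, 2009.

[8] A. Cambini, L. Martein and S. Schaible, On the pseudoconvexity of the sum of two linear fractional functions, in Generalized Convexity, Generalized Monotonicity and Applications, Springer, pp. 161–172, 2005.

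[9] L. Carosi and L. Martein, On the pseudoconvexity and pseudolinearity of some classes of fractional functions, Optimization, Vol. 56, pp. 385–398, 2007.

[10] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Computational Complexity, Vol. 14, pp. 20–52, 2005.

[11] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canadian Journal of Mathematics, Vol. 17, pp. 533–540, 1965.

[12] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, 2003.

[13] M. Pătraşcu and R. Williams, On the possibility of faster SAT algorithms, Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 1065–1075, 2010.

[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] R. Zheng, I. Sakos and A. Varvitsiotis, Recognizing signomial convexity is hard, arXiv:2610.01812, 2026.
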